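# A Short Utility Proof for Differentially Private Vertical Federated Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several parties hold different attributes of the same users, a server can cluster the users from a grid of local centers whose weights it estimates from sketches. Li, Wang and Li bound the $k$-means cost of this protocol by comparing private Flajolet–Martin sketches with non-private ones and importing a variance formula for the latter. We give a self-contained proof, about a page long, that needs neither step. It holds for every number of users, gives an approximation ratio at least as good, and lowers the factor $m^2k^{1.5S}$ in the additive error to $mk^S$, for $m$ attributes and $S$ parties. Two details of the original statement must be corrected, as we show by counterexamples: the cardinality estimate needs calibration, and one numerical coefficient is too small. Our replacement for that coefficient is smaller than the one the original argument yields.

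## 1 Introduction

Organizations often hold complementary records about the same people but may not pool them. In *vertical federated learning* (VFL), each organization sends a summary of its own attributes to a server, which fits a model to all attributes together. Clustering is difficult in this setting because the distance from a user to a center depends on the data of every party.

Li, Wang and Li [11] proposed a protocol for this problem based on differential privacy (DP). Each of $S$ parties clusters its share of the $m$ attributes of $n$ users with a private $(\beta_{priv},\lambda_{priv})$-approximate routine. It sends its $k$ centers and $M$ private Flajolet–Martin (FM) sketches of each cluster, spending budget $\epsilon_2$ on the sketches. The server estimates how many users belong to each combination of local centers, and runs a $(\beta_0,0)$-approximate routine on this weighted grid. Their main theorem [11, Theorem 7] states that, with probability $1-\omega$, the output has cost at most

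$$
(2\beta_{priv}+4\beta_0+4\beta_0\beta_{priv})\,\mathrm{OPT}+2(\beta_0+1)S\lambda_{priv}+O(\Lambda), \tag{1}
$$

where

$$
\Lambda=\frac{\beta_0m^2k^{1.5S}}{\sqrt\omega}\left(\frac n{\sqrt M}+\frac{S(k-1)\sqrt{\log(1/\delta)}}{\epsilon_2}\right).
$$

The geometric part of the proof is standard. The difficulty lies in the weights, which [11] handles in four steps:

1. Quote the standard error of non-private FM estimators, classically obtained by complex analysis [6, 7].
2. Compare the moments of private and non-private sketches in the limit of large sets (their Lemma 5).
3. Transfer the standard error, approximately, to the weights (their Theorem 6).
4. Apply Chebyshev's inequality at every grid node and take a union bound.

**Our contributions.**

- **A shorter proof.** We replace the first three steps by the exact tail formula of a private sketch and two elementary integrals (Lemma 1). One application of Markov's inequality replaces the fourth. The proof takes no limits and quotes no result on sketches or clustering.
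- **A sharper bound.** The approximation ratio is at most that of (1), and the estimation error carries the factor $mk^S$ in place of $m^2k^{1.5S}$ (Theorem 3).
- **Two necessary corrections.** Read literally, the theorem of [11] is false, so we prove a corrected form. First, its analysis treats the cardinality estimate as unbiased, but the printed formula is off by a constant factor. We use a calibrated estimate. Second, its argument yields $4\beta_0+2$ as the coefficient of $S\lambda_{priv}$, and the printed $2(\beta_0+1)$ fails in general. We obtain $\frac52(\beta_0+1)$. When $\lambda_{priv}=O(n/\sqrt M)$, we recover the bound (1) exactly as printed.

**Roadmap.** Sections 2 and 3 fix notation and describe the protocol. Section 4 states the results, and Section 5 explains why the corrections are needed. Section 6 discusses related work and Section 7 concludes. The entire proof of the theorem is in Appendix A.1, and the counterexamples are in Appendix A.2.

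## 2 Background

### 2.1 $k$-means Clustering

Let $d(x,C)$ be the Euclidean distance from $x$ to the nearest of the $k$ centers in $C$. Centers may repeat, and ties are broken by index. For a dataset $X$, and for nonnegative weights $w$ on finitely many points, put

$$
\mathrm{cost}_X(C)=\sum_{x\in X}d(x,C)^2,\qquad \mathrm{cost}_w(C)=\sum_g w(g)\,d(g,C)^2 .
$$

A routine is *$(\beta,\lambda)$-approximate*, where $\beta\ge1$, if its cost is at most $\beta$ times the optimum plus $\lambda$. Private routines generally meet such a guarantee only with high probability. Throughout, any failure probability of the clustering routines is to be added to $\omega$.

### 2.2 Private FM Sketches

Fix $\gamma>0$ and write $\Gamma=1+\gamma$. A *geometric variable* is a random positive integer $H$ with $\Pr[H\le z]=1-\Gamma^{-z}$ for integers $z\ge0$. An ideal hash function assigns independent geometric variables to the users. For a privacy parameter $\epsilon'>0$, let

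$$
n_p=\left\lceil\frac1{e^{\epsilon'}-1}\right\rceil,\qquad \alpha_{\min}=\left\lceil\log_\Gamma\frac1{1-e^{-\epsilon'}}\right\rceil .
$$

The private sketch of a set, due to Smith, Song and Thakurta [15], is the maximum of the hash values of its members, $n_p$ fresh geometric variables called *phantoms*, and the *floor* $\alpha_{\min}$.

## 3 Overview of Problem and Protocol

### 3.1 Problem Formulation

The dataset $X=[X^{(1)}|\cdots|X^{(S)}]$ consists of $n\ge1$ points of $[-1,1]^m$, and party $\ell$ holds the nonempty block of columns $X^{(\ell)}$. We write $\mathrm{OPT}=\min_C\mathrm{cost}_X(C)$. All centers are taken to have coordinates in $[-1,1]$, since clipping never increases a cost. We assume $k,S\ge2$. Otherwise the grid below has only $k$ nodes, and the server can simply return it.

As in [11], the budget $(\epsilon,\delta)$ is split into $\epsilon_0=(1-b)\epsilon$ and $\epsilon_1=\epsilon_2=b\epsilon/(2S)$, and the sketches use

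$$
\epsilon'=\frac{\epsilon_2}{4\sqrt{M\log(S/\delta)}} .
$$

We take $\delta\le1/2$, and $O(\cdot)$ treats $b\in(0,1)$ and $\gamma$ as constants.

### 3.2 The Protocol of Li, Wang and Li

**Phase 1.** Party $\ell$ computes $k$ centers $C^{(\ell)}$ with an $\epsilon_1$-DP, $(\beta_{priv},\lambda_{priv})$-approximate routine. These define the grid $G=C^{(1)}\times\cdots\times C^{(S)}$, with $k^S$ indexed nodes. Let $g(x)\in G$ consist of the nearest local centers of user $x$. The *true weight* $w^*(g)$ is the number of users with $g(x)=g$.

**Phase 2.** The parties share $M$ independent ideal hash functions. Each party sends its centers and, for each hash function, a private sketch of each of its $k$ clusters.

**Phase 3.** The server obtains the noisy count $\hat n=\max\{0,n+\mathrm{Lap}(1/\epsilon_0)\}$, which satisfies $\mathbb E(\hat n-n)^2\le2/\epsilon_0^2$.

A node $g$ selects one cluster from each party. Let $U_{i,g}$ be the maximum of the $i$-th sketches of the other $S(k-1)$ clusters. These clusters cover exactly the users with $g(x)\ne g$, and their sketches contain $P=S(k-1)n_p$ phantoms. Given Phase 1, the values $U_{1,g},\dots,U_{M,g}$ are therefore independent, and each is the maximum of $\alpha_{\min}$ and

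$$
N_g=n-w^*(g)+P\ \in\ [n_p,\ n+P] \tag{2}
$$

independent geometric variables. From these values the server computes an estimate $\hat N_g$ (Section 4.1) and the raw weight $v(g)=\hat n+P-\hat N_g$.

It then replaces $v$ by weights $w\ge0$ that sum to $\hat n$. No rule for this step is specified in [11]. We allow any rule for which $w\ge v^+$ at all nodes or $w\le v^+$ at all nodes, where $v^+=\max\{v,0\}$. Rescaling $v^+$ and Euclidean projection onto the simplex both qualify.

**Phase 4.** The server runs a $(\beta_0,0)$-approximate routine on $(G,w)$ and outputs the resulting centers $C$.

## 4 Weight Estimate and Utility

### 4.1 A Calibrated Harmonic Mean

Let $p=\Gamma^{-\alpha_{\min}}<1$. For $0<t\le p$, let $\bar t$ be $t$ rounded up to an integer power of $\Gamma$, so that $t\le\bar t\le\min\{\Gamma t,p\}$. Given sketch values $U_1,\dots,U_M$, define

$$
f(\nu)=\int_0^p(1-\bar t\,)^\nu\,dt,\qquad \hat N=f^{-1}\Big(\frac1M\sum_{i=1}^M\Gamma^{-U_i}\Big). \tag{3}
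$$

On $[0,\infty)$, the function $f$ decreases strictly and continuously from $p$ towards $0$. The average in (3) lies in $(0,p]$, so $\hat N$ is well defined and can be found by bisection.

Without the floor and the rounding, $f(\nu)$ would be $1/(\nu+1)$, and $\hat N+1$ would be the harmonic mean of the single-sketch estimates $\Gamma^{U_i}$. Thus (3) is the usual harmonic-mean estimate [6], adjusted for these two effects.

Only the server's computation is affected, and the parties send exactly the messages of [11]. This paper concerns utility, and neither uses nor verifies the privacy analysis of those messages.

### 4.2 Utility Guarantee

**Error of the estimates.** The floor is built into $f$, so it causes no bias that would need a separate analysis.

**Lemma 1.** *Let $U_1,\dots,U_M$ be independent, each the maximum of $\alpha_{\min}$ and $N\ge n_p$ independent geometric variables. For the estimate (3), the capped relative error $r=\min\{1,|\hat N-N|/N\}$ satisfies*

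$$
\mathbb E\,r^2\le\rho^2/M,\qquad\text{where }\rho=34\,\Gamma^2 .
$$

The cap at $1$ removes any need to study the tail of $\hat N$. It costs nothing, because an error of order $n$ in one weight already makes the resulting clustering bound trivial.

**Cost of the final centers.** The second ingredient is deterministic. Let $D=\sum_{x\in X}\|x-g(x)\|^2$.

**Lemma 2.** *For any weights $w\ge0$, the output of Phase 4 satisfies*

$$
\mathrm{cost}_X(C)\le\tfrac52(\beta_0+1)D+5\beta_0\,\mathrm{OPT}+14\beta_0m\,\|w-w^*\|_1 .
$$

**Theorem 3.** *Let $0<\omega<1$. With probability at least $1-\omega$, the protocol with the estimate (3) returns centers with $\mathrm{cost}_X(C)\le\beta\,\mathrm{OPT}+\lambda$, where*

$$
\begin{aligned}
\beta&=\tfrac52(\beta_0+1)\beta_{priv}+5\beta_0,\\
\lambda&=\tfrac52(\beta_0+1)S\lambda_{priv}+\frac{42\beta_0mk^S}{\sqrt\omega}\left(\frac{\rho(n+P)}{\sqrt M}+\frac{\sqrt2}{\epsilon_0}\right).
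\end{aligned}
$$

*The same holds for any other estimate that satisfies the conclusion of Lemma 1, with its own $\rho$.*

The last sentence covers every unbiased estimate with standard deviation $\rho N/\sqrt M$, which is the model used in the proof in [11].

**Comparison with (1).** We take the three terms in turn.

*The ratio.* The ratio in (1) exceeds $\beta$ by $\frac12\beta_{priv}(\beta_0-1)+\beta_0(\beta_{priv}-1)\ge0$.

*The estimation error.* Since $n_p\le1+1/\epsilon'$ and $1/\epsilon_0=O(1/\epsilon_2)$, the second term of $\lambda$ is

$$
O\left(\frac{\beta_0mk^S}{\sqrt\omega}\left(\frac{n+S(k-1)}{\sqrt M}+\frac{S(k-1)\sqrt{\log(S/\delta)}}{\epsilon_2}\right)\right).
$$

This is always $O(\Lambda)$, because $n+S(k-1)\le Skn$, $\log(S/\delta)\le S\log(1/\delta)$ and $Sk\le mk^{S/2}$. In the usual range $n\ge Sk$ and $\delta\le1/S$, it is $O\big(\Lambda/(mk^{S/2})\big)$.

*The local error.* The proof in [11] bounds the cost by $(4\beta_0+2)D+4\beta_0\mathrm{OPT}$ plus the weight error. It therefore yields the coefficient $4\beta_0+2$, which is larger than ours. Our term exceeds the printed one by $\frac12(\beta_0+1)S\lambda_{priv}$, and this is $O(\Lambda)$ whenever $\lambda_{priv}=O(n/\sqrt M)$. In that case Theorem 3 gives (1) verbatim. This case includes every routine with $\lambda_{priv}=o(n)$, such as the routine of [9] cited in [11], once $n$ is large and the other parameters are fixed. Lemma 5 of [11] is stated only in that large-set regime.

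## 5 Why the Two Corrections Are Needed

**The estimate.** Algorithm 4 of [11] uses $\hat N=\Gamma^{h}$, where $h$ is the harmonic mean of the exponents $U_1,\dots,U_M$. Its relative error does not vanish as $M$ grows, and this can erase a whole cluster.

**Proposition 4.** *With the estimate $\Gamma^h$, and with rescaling in Phase 3, the bound (1) can fail, even if its numerical constants are enlarged.*

**The coefficient.** The second problem remains even when the weights are accurate. The grid can have two equally good clusterings, of which only one fits the data.

**Proposition 5.** *With the estimate (3), or with exact weights, the bound (1) can fail for every choice of the constant in $O(\Lambda)$.*

## 6 Related Work

The closest work falls into three groups.

**Clustering through a grid.** Clustering weighted intermediate centers is a classical technique; see Guha et al. [10]. Ding et al. [4] applied it to the product grid of vertically split data. The shortest analysis we know for exact weights is that of Curtin et al. [2], who use the triangle inequality for the Wasserstein distance and obtain ratio $9$ with optimal subroutines. They have no sketches or additive errors. Our Lemma 2 and our bound on $D$ follow these arguments, together with the $\ell_1$ perturbation step of [11]. In this part we change only the constants and the dependence on $m$.

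**Analysis of sketches.** The classical analyses [6, 7] use complex analysis, and several later papers avoid it. Łukasiewicz and Uznański [12] replace geometric hash values by Gumbel variables. Pettie and Wang [14] compute limiting variances in a smoothed, Poissonized model. They also describe the method-of-moments scheme of which (3) is an instance. Gerin [8] proves non-asymptotic tail bounds for HyperLogLog, and Ertl [5] corrects the harmonic mean for truncated registers. The idea of calibration is thus not new. Lemma 1 adds a short bound for the discrete sketch with its privacy floor, valid for all $M$ and all $N\ge n_p$.

**Private sketches and VFL.** Smith et al. [15] prove accuracy up to a factor $1\pm\gamma$ and an additive term. The bound (1) instead needs a relative error that decays with $M$ at fixed $\gamma$. Dickens et al. [3] bound the variance of down-sampled private sketches, given a variance bound for the underlying non-private estimator. Zhao et al. [16] reuse the sketches and estimate of [11] for data synthesis. Cohen-Addad et al. [1] approach private vertical clustering through a different protocol, based on randomized response.

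## 7 Conclusion

The utility of the protocol of Li, Wang and Li follows from the tail formula of one sketch, the triangle inequality and Markov's inequality. This route removes the asymptotic steps of the original analysis and improves its dependence on $m$ and $k^S$. We leave open the best coefficient of $S\lambda_{priv}$ that is compatible with the ratio in (1).

## A Proofs

### A.1 Utility Proofs

**Proof of Lemma 1.** Put $Y_i=\Gamma^{-U_i}\in(0,p]$. For $0<t\le p$ we have $\bar t=\Gamma^{-z}$ for an integer $z\ge\alpha_{\min}$. So $Y_i\ge t$ exactly when all $N$ geometric variables are at most $z$, and

$$
\Pr[Y_i\ge t]=(1-\bar t\,)^N\le e^{-Nt}.
$$

Integrating gives $\mathbb EY_i=f(N)$ and $\mathbb EY_i^2\le\int_0^\infty2te^{-Nt}\,dt=2/N^2$. Since $f(\hat N)$ is the average of the $Y_i$,

$$
\mathbb E\big(f(\hat N)-f(N)\big)^2\le\frac2{MN^2}. \tag{4}
$$

It remains to bound the slope of $f$. Let $\tau=1/(2\Gamma N)$. By the definitions of $\alpha_{\min}$ and $n_p$,

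$$
p\ \ge\ \frac{1-e^{-\epsilon'}}\Gamma\ \ge\ \frac1{\Gamma(n_p+1)}\ \ge\ \tau .
$$

For $0\le\nu\le2N$ and $t\le\tau$, Bernoulli's inequality gives $(1-\bar t\,)^\nu\ge1-2N\bar t\ge1-t/\tau$. Hence

$$
-f'(\nu)=\int_0^p(1-\bar t\,)^\nu\ln\frac1{1-\bar t}\,dt\ \ge\ \int_0^\tau\Big(1-\frac t\tau\Big)t\,dt=\frac{\tau^2}6 .
$$

As $f$ is decreasing everywhere, it follows that

$$
|f(\hat N)-f(N)|\ge\frac{\tau^2}6\min\{N,|\hat N-N|\}=\frac r{24\Gamma^2N}.
$$

With (4), this gives $\mathbb E\,r^2\le1152\,\Gamma^4/M\le\rho^2/M$. ∎

**Proof of Lemma 2.** Let $C^*$ be optimal for $X$, and let $\kappa=\|w-w^*\|_1$. Then

$$
\begin{aligned}
\mathrm{cost}_X(C)&\le\tfrac52D+\tfrac53\,\mathrm{cost}_{w^*}(C),\\
\mathrm{cost}_{w^*}(C)&\le\beta_0\,\mathrm{cost}_{w^*}(C^*)+8\beta_0m\kappa,\\
\mathrm{cost}_{w^*}(C^*)&\le\tfrac32D+3\,\mathrm{OPT}.
\end{aligned}
$$

For the first and third lines, apply the triangle inequality between $x$ and $g(x)$, use $(y+z)^2\le sy^2+s'z^2$ for positive $s,s'$ with $1/s+1/s'=1$, and sum over the users. For the second, squared distances in the cube are at most $4m$, so exchanging $w$ and $w^*$ changes a cost by at most $4m\kappa$. Make this exchange on both sides of $\mathrm{cost}_w(C)\le\beta_0\,\mathrm{cost}_w(C^*)$. Chaining the three lines proves the lemma. ∎

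**Proof of Theorem 3.** Squared distances add over the blocks of columns. Thus $D$ is the sum of the $S$ local costs, and the projections of $C^*$ are local solutions of total cost at most $\mathrm{OPT}$. The local guarantees therefore give

$$
D\le\beta_{priv}\,\mathrm{OPT}+S\lambda_{priv}. \tag{5}
$$

The entries of $w-v^+$ share a sign, so $\|w-v^+\|_1=|\hat n-\sum_gv^+(g)|\le|\hat n-n|+\|v^+-w^*\|_1$. Also $|v^+(g)-w^*(g)|\le|\hat n-n|+|\hat N_g-N_g|$, by (2) and $w^*\ge0$. Therefore

$$
\|w-w^*\|_1\le3\sum_{g\in G}\big(|\hat n-n|+|\hat N_g-N_g|\big).
$$

Let $r_g$ be the capped relative error of $\hat N_g$, and put $Z=3\sum_g\big(|\hat n-n|+(n+P)r_g\big)$. We always have

$$
\mathrm{cost}_X(C)\le\tfrac52(\beta_0+1)D+5\beta_0\,\mathrm{OPT}+14\beta_0mZ. \tag{6}
$$

Indeed, if every $r_g<1$, then $\|w-w^*\|_1\le Z$ and Lemma 2 applies. Otherwise $Z\ge n$, and (6) follows from $\mathrm{cost}_X(C)\le4mn$.

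Condition on Phase 1. By (2), Lemma 1 and the triangle inequality in $L^2$, which needs no independence between nodes,

$$
(\mathbb EZ^2)^{1/2}\le3k^S\left(\frac{\sqrt2}{\epsilon_0}+\frac{\rho(n+P)}{\sqrt M}\right).
$$

By Markov's inequality, $Z^2\le\mathbb EZ^2/\omega$ with probability at least $1-\omega$. Substituting this and (5) into (6) proves the theorem. ∎

### A.2 Counterexamples

Both examples have $S=m=2$, $\omega=1/2$, a fixed privacy budget and $n\to\infty$. Neither is used in Appendix A.1.

**Proof of Proposition 4.** Take $\gamma=1$, $k=2$ and a large fixed $M$. A geometric variable can be written as $\lceil\log_2(1/V)\rceil$ with $V$ uniform on $(0,1)$. As $N\to\infty$, the floor is inactive with probability $1-o(1)$, and then

$$
U_i\ln2=\ln N+\xi_i+\theta_i,\qquad0\le\theta_i\le\ln2,
$$

where the $\xi_i$ converge in distribution to independent standard Gumbel variables. The harmonic and arithmetic means of these $M$ numbers differ by $o(1)$ in probability. The Gumbel mean is Euler's constant, whose exponential is $1.78\ldots$. So for large $M$ we have $1.7N\le2^h\le3.7N$ with probability close to $1$.

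Place $0.9n$ users at $(1,1)$ and $0.1n$ users at $(-1,-1)$, so that $\mathrm{OPT}=0$. Use any local routine with $\lambda_{priv}=o(n)$. The larger group is then alone at a node $g_0$ within $o(1)$ of $(1,1)$, and $N_{g_0}=0.1n+O(1)$. The other three nodes have $N_g\ge0.9n$. With probability close to $1$, only $g_0$ has a positive raw weight, so it receives all the weight.

An optimal server routine may now put both centers at $g_0$, at cost $(0.8-o(1))n$. The bound (1) is $O(n/\sqrt M)+o(n)$, which is smaller once $M$ is large. ∎

**Proof of Proposition 5.** Rescale the domain to $[0,1000]^2$, which multiplies all costs by a constant. Take $k=200$ and $M=n$, so that $\Lambda=o(n)$.

*The data.* The $400$ points of $(10\mathbb Z)^2$ on the boundary of the square form a cycle. Color its edges alternately red and blue. Half of the $200$ red edges are horizontal. On each red edge, place $n/400$ users at each of the two points at distance $1$ from its midpoint. The red midpoints show that $\mathrm{OPT}\le n$.

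*The local routine.* Let $T$ be the tuple $(0,10,\dots,1000)$, padded to length $k$ by repeats. It has cost $8n$ for each party. Give every $k$-tuple of multiples of $0.1$ in $[0,1000]$ a score equal to minus its cost, and add $8.1n$ to the score of $T$. One user changes a score by at most a constant $\Delta$. Select a tuple with probability proportional to $\exp(\epsilon_1\cdot\text{score}/(2\Delta))$. This is the exponential mechanism, which is $\epsilon_1$-DP [13].

The number of tuples is constant, so the selected score is within $o(n)$ of the best with probability $1-o(1)$. On any input, rounding the optimal centroids to multiples of $0.1$ adds at most $0.01n$ to the cost. The routine is therefore $(1,8.2n)$-approximate with probability $1-o(1)$. On our data, $T$ scores $0.1n$ and every other tuple scores at most $0$. Both parties thus select $T$ with probability $1-o(1)$, and $w^*$ then puts weight $n/400$ on each vertex of the cycle.

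*The server routine.* Any $j\ge1$ vertices have total squared distance at least $\frac1j\binom j2\cdot100=50(j-1)$ from any single center. Hence any $200$ centers have $w^*$-cost at least $50(400-200)\,n/400=25n$. The set $B$ of blue midpoints attains this value.

Let the server return $B$ whenever its cost is within a factor $1.01$ of optimal, and an optimal solution otherwise. This routine has $\beta_0=1.01$. The bound on $\mathbb EZ^2$ in Appendix A.1 gives $\|w-w^*\|_1=o(n)$ with probability $1-o(1)$, and in that case the server returns $B$.

*The cost.* Only four red edges touch a corner. Every user on any other red edge is at distance $9$ from $B$, so $\mathrm{cost}_X(B)\ge0.98\cdot81n>79n$. The bound (1) is at most

$$
10.08\,n+2\cdot2.01\cdot2\cdot8.2\,n+o(n)<77n .
$$

∎
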